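\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcounter{claim}
\newenvironment{claim}
{\refstepcounter{claim}\begin{trivlist}\item[]{\bf Claim~\theclaim.}\space\itshape}
{\end{trivlist}}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\newcommand{\T}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Aggregation closures are universal in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
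\maketitle

\begin{abstract}
Del Pia, Gijswijt, Linderoth and Zhu used a well-quasi-ordering to show that the $k$-aggregation closure of a packing polyhedron is a polyhedron. We ask how complicated this polyhedron can be when the dimension is fixed. It lies between the integer hull and the Chv\'atal-Gomory closure, both of which then have polynomial size. Nevertheless, every packing polytope in $\R^d$ whose inequalities are listed by a Boolean circuit is an affine section of the $k$-aggregation closure of a packing polytope with $k+1$ rows and $O(d^2)+\log_2 k$ variables, which can be found in polynomial time.

It follows that, for fixed $k$ and fixed dimension $n$, membership in the closure is coNP-complete if $k\le 2^{n-68}$, whereas it is polynomial if $k\ge 2^n-1$. For $k=1$ we also find the dimension at which polynomial size is lost. In the plane, the closure is given by Chv\'atal-Gomory cuts and cuts from single rows. In dimension three, two rows can produce exponentially many facets.
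\end{abstract}

\section{Introduction}
\label{sec intro}

The \emph{closure} of a polyhedron $P$ with respect to a family of cutting planes is the set of points of $P$ that satisfy all cuts in the family. The best known example is the \emph{Chv\'atal-Gomory closure} $P'$, obtained from the \emph{CG cuts} $c^\T x\le\lfloor\max\{c^\T y\mid y\in P\}\rfloor$ with $c$ integral. Bockmayr and Eisenbrand~\cite{BE} proved that, in fixed dimension, $P'$ has a description whose size is polynomial in that of $P$. The same holds for the integer hull $P_I=\conv(P\cap\Z^n)$~\cite{CHKM,Hartmann}. We show that a well-studied closure lying between these two sets behaves in the opposite way.

We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. In this paper a \emph{packing polyhedron} with $m$ \emph{rows} is a set $P=\{x\in\R^n_+\mid Ax\le b\}$ with $A\in\N^{m\times n}$ and $b\in\N^m$, given in binary. For $\lambda\in\R^m_+$ let
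$$K(\lambda)=\{x\in\N^n\mid \lambda^\T Ax\le\lambda^\T b\}.$$
The \emph{$k$-aggregation closure} of Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{BDDMP} is
$$\A_k(P)=\bigcap_{\lambda^1,\dots,\lambda^k\in\R^m_+}\conv\big(K(\lambda^1)\cap\dots\cap K(\lambda^k)\big).$$
It satisfies $P_I\subseteq\A_k(P)\subseteq\A_1(P)\subseteq P'$. Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} showed that, for each $n$, the down-closed subsets of $\N^n$ are well-quasi-ordered by inclusion. They deduced from the finite basis property that finitely many terms of the intersection suffice. This argument gives no information on the finite basis, and it leads to the following question.
\begin{center}
\emph{How complicated can the polyhedra $\A_k(P)$ be when the dimension is fixed?}
\end{center}

Our answer is phrased in terms of circuits. Let $\C$ be a Boolean circuit whose output bits are read as $d+1$ nonnegative integers. We define
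$$Q(\C)=\{y\in\R^d_+\mid c_1y_1+\dots+c_dy_d\le c_{d+1}+1\ \text{ for every output $c$ of $\C$}\}.$$
When this set is bounded we call it the \emph{succinct polytope} given by $\C$. A small circuit can list exponentially many inequalities, and it can select them by any polynomial-time test. Our main result says that all of this can be reproduced by aggregating a constant number of rows in a constant number of variables.

\begin{theorem}
\label{th universal}
Fix $d,k\ge1$, and let $n=2d^2+19d+47+\lceil\log_2k\rceil$. Given a circuit $\C$ such that $Q(\C)\subseteq\R^d$ is bounded, one can compute in polynomial time a packing polytope $P\subseteq\R^n$ with $k+1$ rows, and an injective rational affine map $\iota:\R^d\to\R^n$, such that
$$Q(\C)=\{y\in\R^d\mid\iota(y)\in\A_k(P)\}.$$
\end{theorem}

Conversely, for fixed $n$ and $k$, every full-dimensional closure $\A_k(P)$ is given by a circuit of polynomial size (Corollary~\ref{cor converse}). In this sense Theorem~\ref{th universal} is a complete answer. It also determines the complexity of the hierarchy $\A_1(P)\supseteq\A_2(P)\supseteq\cdots$ up to a constant factor in $k$.

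\begin{theorem}
\label{th complexity}
Fix $n$ and $k$, and consider the problem of deciding whether $x\in\A_k(P)$, for a given packing polyhedron $P\subseteq\R^n$ and a given rational point $x$.
\begin{enumerate}
\item[\textup{(i)}] If $k\le2^{n-68}$, the problem is coNP-complete, even for polytopes with $k+1$ rows. For these polytopes, linear optimization over $\A_k(P)$ is NP-hard under Turing reductions.
\item[\textup{(ii)}] If $k\ge2^n-1$, or if $P$ has at most $k$ rows, the problem is solvable in polynomial time.
\end{enumerate}
\end{theorem}

Part (ii) is an immediate consequence of classical results. It shows that, unless P${}={}$NP, neither the number of rows nor the term $\log_2k$ in Theorem~\ref{th universal} can be reduced, the latter up to an additive constant. We have not tried to optimize the constant $68$, and we do not know the smallest dimension in which membership in $\A_1(P)$ is hard. We can, however, say exactly where the polynomial bound on the number of facets of $\A_1(P)$ breaks down. Denote by $K_i$ the set of points of $\N^n$ that satisfy the $i$th row of $P$.

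\begin{theorem}
\label{th plane}
For every packing polyhedron $P\subseteq\R^2$,
$$\A_1(P)=P'\cap\bigcap_{i\in[m]}\conv(K_i).$$
In particular, $\A_1(P)$ has a description of polynomial size.
\end{theorem}

\begin{theorem}
\label{th three}
Let $\ell\ge1$ be an integer, let $N=16\ell^2+1$, and let
$$P=\{x\in\R^3_+\mid (N-1)x_2+Nx_3\le N^2,\ \ N^2x_1+(N-1)x_2+Nx_3\le2N^2-N\}.$$
Then $\A_1(P)$ has at least $\ell$ facets, and it is not an intersection of fewer than $\ell$ sets $\conv(K(\lambda))$.
\end{theorem}

The polytope in Theorem~\ref{th three} has encoding length $O(\log\ell)$, so both bounds are exponential.

\medskip

Polyhedrality of $\A_k(P)$ was also proved by Pashkovich, Poirrier and Pulyassary~\cite{PPP}, and Zhu~\cite{Zhu} extended it to covering sets. To our knowledge, the size and complexity of these closures in fixed dimension have not been studied. The closest results that we know of are the following.
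(i) Separation is NP-hard for the CG closure~\cite{Eisenbrand} and the split closure~\cite{CL}, and optimization over the CG closure is NP-hard for packing polytopes~\cite[Theorem~16]{EFRW}. In these results the dimension is part of the input. In that regime $\A_1$ is hard already for one row, because of the knapsack problem. In our setting each term of the intersection can be computed in polynomial time.
(ii) The split closure has polynomial size in the plane~\cite{BCDJ}.
(iii) The integer hull of a rational polygon is determined by pairs of its inequalities (\cite{BF}, see \cite[Theorem~B.1]{BJ}). Hence $\A_2(P)=P_I$ for packing polygons, and Theorem~\ref{th plane} treats the remaining case $k=1$.
(iv) In any dimension, $\bigcap_i\conv(K_i)$ approximates $\A_1(P)$ within a factor of two~\cite{BDDMP}. Theorem~\ref{th plane} identifies the missing cuts in the plane.

Several tools in the proof of Theorem~\ref{th universal} are classical. We use the encoding of subset sums by a quadratic congruence, due to Manders and Adleman~\cite{MA}, the merging of integer equations into one~\cite{Bradley}, the formulation of a union of polytopes due to Balas~\cite{Balas}, and a variant of the standard tight example for Doignon's theorem. For another use of number-theoretic encodings to obtain hardness with boundedly many variables and inequalities, see Nguyen and Pak~\cite{NP}.

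Section~\ref{sec prelim} collects the known results that we need. Section~\ref{sec universal} contains the proof of Theorem~\ref{th universal}. In Section~\ref{sec complexity} we bound the multipliers needed to describe the closure and derive Theorem~\ref{th complexity}. Theorems~\ref{th plane} and~\ref{th three} are proved in Section~\ref{sec low}.

\section{Preliminaries in Integer Optimization}
\label{sec prelim}

We denote unit vectors by $e^i$ and the all-ones vector by $\one$. For $\Lambda=(\lambda^1,\dots,\lambda^k)$ we write $K(\Lambda)=K(\lambda^1)\cap\dots\cap K(\lambda^k)$. Since $K(0)=\N^n$ and $K(\lambda)$ is invariant under positive scaling, the multipliers in the definition of $\A_k(P)$ may be taken in the simplex $\Sigma_m=\{\lambda\in\R^m_+\mid\one^\T\lambda=1\}$.

\begin{lemma}[\cite{CHKM,Hartmann}]
\label{lem hull}
For fixed $n$, an irredundant inequality description of the integer hull of a packing polyhedron in $\R^n$ can be computed in polynomial time.
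\end{lemma}

\begin{lemma}[Doignon-Bell-Scarf, \cite{Doignon,Bell,Scarf}]
\label{lem doignon}
If a finite system of linear inequalities has no solution in $\Z^n$, then some subsystem of at most $2^n$ inequalities has no solution in $\Z^n$.
\end{lemma}

The next lemma is a version of the usual device for merging two equations~\cite{Bradley}.

\begin{lemma}
\label{lem merge}
Let $w\in\Z^n$ and $W\in\Z$ be positive. Let $\phi$ be an affine function whose coefficients, including the constant term, are integers of absolute value at most $\gamma$. Let $M>\gamma(W+2)$ be an integer, and write
$$M(w^\T x-W)+\phi(x)=\tilde w^\T x-\tilde W.$$
Then $\tilde w$ and $\tilde W$ are positive. At every $x\in\N^n$ with $w^\T x\ne W$, the number $\tilde w^\T x-\tilde W$ is nonzero and has the sign of $w^\T x-W$. In particular, a point $x\in\N^n$ satisfies $\tilde w^\T x=\tilde W$ if and only if $w^\T x=W$ and $\phi(x)=0$.
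\end{lemma}

\begin{proof}
Positivity follows from $M>\gamma$. If $x\in\N^n$ and $w^\T x\neq W$, then
$|\phi(x)|\le\gamma(1+w^\T x)\le\gamma(W+2)\,|w^\T x-W|$.
\end{proof}

The following lemma and its proof are the core of the reduction in~\cite{MA}. We include the argument because we need the whole solution set.

\begin{lemma}[Manders-Adleman, \cite{MA}]
\label{lem MA}
Given $a_1,\dots,a_\ell\in\N$ and a power of two $M$, one can compute in polynomial time positive integers $H<U$ such that
$$\big\{t\bmod M\ \big|\ t\in\{0,\dots,H\},\ U\text{ divides }t(H-t)\big\}=\big\{a^\T\xi\bmod M\ \big|\ \xi\in\{0,1\}^\ell\big\}.$$
\end{lemma}

\begin{proof}
Let $p_j$ be the $j$th odd prime, let $q_j$ be the least power of $p_j$ exceeding $2\ell M$, and let $U=q_1\cdots q_\ell$. The congruence $\kappa U/q_j\equiv a_j\pmod M$ has two solutions $\kappa\in[2M]$. They differ by $M$, so one of them, say $\kappa_j$, is not divisible by $p_j$. Put $h_j=\kappa_jU/q_j$ and $H=h_1+\dots+h_\ell$. Then $H<U$. Moreover, $q_j$ divides $h_i$ for $i\ne j$. Hence $H\equiv h_j\pmod{q_j}$, and $p_j$ does not divide $H$.

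Let $t\in\{0,\dots,H\}$. The prime $p_j$ divides at most one of $t$ and $H-t$. Therefore $U$ divides $t(H-t)$ if and only if, for every $j$, the number $t$ is congruent to $0$ or to $h_j$ modulo $q_j$. This means that $t\equiv h^\T\xi\pmod U$ for some $\xi\in\{0,1\}^\ell$. Both sides lie in $[0,H]$, so the congruence is an equality. Since $h_j\equiv a_j\pmod M$, the lemma follows.
\end{proof}

\section{Succinct polytopes are sections of aggregation closures}
\label{sec universal}

The proof of Theorem~\ref{th universal} rests on two lemmas. The first allows us to use rows of arbitrary sign, to keep a bounded number of side constraints out of the aggregation, and to project each convex hull \emph{before} intersecting. The last point needs an argument, because projection does not commute with intersection.

\begin{lemma}
\label{lem simulation}
Fix $p,q,D$, and let $n=p+q+D+5$. Suppose that we are given $C\in\Z^{q\times p}$, $f\in\Z^q$ and a positive integer $\beta$ such that
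$$S=\{v\in\N^p\mid Cv\le f\}\subseteq[0,\beta]^p,$$
together with $\Pi\in\Z^{D\times p}$ of rank $D$ and $G\in\Z^{m\times p}$. For $\Lambda\in(\Sigma_m)^k$ let
$$S_\Lambda=\{v\in S\mid(\lambda^j)^\T Gv\le0,\ \forall j\in[k]\}.$$
One can compute in polynomial time a packing polytope $P\subseteq\R^n$ with $m$ rows, and an injective rational affine map $\iota:\R^D\to\R^n$, such that for all $\Lambda\in(\Sigma_m)^k$ and $y\in\R^D$,
$$\iota(y)\in\conv(K(\Lambda))\iff y\in\conv(\Pi S_\Lambda).$$
\end{lemma}

\begin{proof}
We first add a second layer of points, whose role is to absorb the kernel of $\Pi$. Compute $Y\in\Z^{p\times D}$ and an integer $\nu\ge1$ with $\Pi Y=\nu I$. Choose an integer $L\ge\beta$ such that $\|Y\Pi v-\nu v\|_\infty\le L$ on $[0,\beta]^p$. Put $\bar v=L\one$ and
$$S^*=\{v\in\N^p\mid\one^\T v\le2pL,\ \Pi v=\Pi\bar v\},\qquad\hat S_\Lambda=(S_\Lambda\times\{0\})\cup(S^*\times\{1\}).$$
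Define the injective affine map $\iota_0(y)=\frac1{\nu+1}(\bar v+Yy,\,1)$.

\begin{claim}
\label{cl absorb}
We have $\iota_0(y)\in\conv(\hat S_\Lambda)$ if and only if $y\in\conv(\Pi S_\Lambda)$.
\end{claim}

\begin{cpf}
For $v\in S_\Lambda$, the point $v^*=\bar v+Y\Pi v-\nu v$ belongs to $S^*$, and
$$\iota_0(\Pi v)=\tfrac\nu{\nu+1}(v,0)+\tfrac1{\nu+1}(v^*,1).$$
Since $\iota_0$ is affine, this proves the ``if'' part. Conversely, let $\iota_0(y)\in\conv(\hat S_\Lambda)$. The last coordinate fixes the weights of the two layers, so $\bar v+Yy=\nu v+v^*$ with $v\in\conv(S_\Lambda)$ and $v^*\in\conv(S^*)$. Applying $\Pi$ gives $y=\Pi v$.
\end{cpf}

Let the integer $L'$ bound the absolute values of the entries of $Cv-f$, $Gv$, $\Pi(v-\bar v)$ and $\one^\T\Pi(v-\bar v)$ on $[0,2pL]^p$. The set $\hat S=(S\times\{0\})\cup(S^*\times\{1\})$ consists of the points $(v,u)\in\N^{p+1}$ that satisfy the $q+D+3$ inequalities
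\begin{gather*}
u\le1,\qquad\one^\T v\le2pL,\qquad Cv\le f+L'u\one,\\
\Pi(v-\bar v)\le L'(1-u)\one,\qquad\one^\T\Pi(v-\bar v)\ge-L'(1-u).
\end{gather*}
Within $\hat S$, the set $\hat S_\Lambda$ is defined by $(\lambda^j)^\T(Gv-L'u\one)\le0$ for $j\in[k]$.

Next, we place $\hat S$ on a hyperplane with positive coefficients. Append to $(v,u)$ the slacks of the $q+D+3$ inequalities. Then append one more coordinate that makes the sum of all coordinates equal to a positive integer $W_0$, chosen so large that this coordinate is nonnegative on $\hat S$. This defines an injective affine map $\sigma:\R^{p+1}\to\R^n$. Its image is the solution set of $q+D+4$ integer equations, one of which is $\one^\T x=W_0$, and the points of $\N^n$ in this image are exactly those of $\sigma(\hat S)$.

Starting from $\one^\T x=W_0$, we merge the other equations one at a time by Lemma~\ref{lem merge}. We obtain positive integral $w$ and $W$ such that $w^\T x=W$ holds on the image of $\sigma$ and
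$$\sigma(\hat S)=\{x\in\N^n\mid w^\T x=W\}.$$
The number of merges is fixed, so $w$ and $W$ have polynomial size.

Finally, let $(v,u)$ denote the first $p+1$ coordinates of $x$, and let $P$ have the rows
$$M(w^\T x-W)+(Gv)_i-L'u\le0,\qquad i\in[m],$$
where $M$ is large enough for Lemma~\ref{lem merge} to apply to each of them. All data of $P$ are positive. A point of $\N^n$ satisfies every row if $w^\T x<W$, and violates every row if $w^\T x>W$. Hence
$$K(\Lambda)=\{x\in\N^n\mid w^\T x<W\}\cup\sigma(\hat S_\Lambda).$$
It follows that $\conv(K(\Lambda))$ meets the hyperplane $w^\T x=W$ exactly in $\sigma(\conv(\hat S_\Lambda))$. By Claim~\ref{cl absorb}, the map $\iota=\sigma\circ\iota_0$ is as required.
\end{proof}

The second lemma writes a succinct polytope as a section of an intersection of cones whose generators depend \emph{affinely} on a few integer parameters. The quadratic condition of Lemma~\ref{lem MA} enters as the vanishing of a determinant.

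\begin{lemma}
\label{lem cones}
Fix $d$. Given a circuit $\C$ such that $Q=Q(\C)\subseteq\R^d$ is bounded, one can compute in polynomial time a positive integer $N$, a nonzero vector $\bar z\in\N^{d+3}$, and affine maps $g^1,\dots,g^{d+4}:\Z^{d+3}\to\Z^{d+2}$ with the following properties, where $Z=\{z\in\N^{d+3}\mid z\le\bar z\}$.
\begin{enumerate}
\item[\textup{(i)}] If $(y,1,0)\in\cone(g^1(z),\dots,g^{d+4}(z))$ for every $z\in Z$, then $y\in Q$.
\item[\textup{(ii)}] If $y\in Q$, then $\one^\T y+1\le N$, and $\frac1N(y,1,0)\in\conv(0,g^1(z),\dots,g^{d+4}(z))$ for every $z\in Z$.
\item[\textup{(iii)}] The last coordinate of $g^{d+2}$ is a nonzero constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\C$ consists of NAND gates. Bits $\xi_1,\xi_2,\xi_3$ satisfy $\xi_3=\mathrm{NAND}(\xi_1,\xi_2)$ if and only if $\xi_1+\xi_2+2\xi_3+\xi_4=3$ for some bit $\xi_4$. Hence we can write down nonnegative integer matrices $O$ and $E$ such that the outputs of $\C$ are the vectors $O\xi$ with $\xi\in\{0,1\}^\ell$ and $E\xi=3\cdot\one$.

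Let $B\ge4$ be a power of two that exceeds all row sums of $O$ and $E$. Let $M=B^\rho$, where $\rho$ is the total number of rows of $O$ and $E$. Let $a_j$ be the integer whose vector of digits in base $B$ is $(Oe^j,Ee^j)$. For $c\in\{0,\dots,B-1\}^{d+1}$, let $\alpha(c)$ be the integer with digits $(c,3\cdot\one)$; this is an affine function of $c$. No carries occur in the sums $a^\T\xi$. So $c$ is an output if and only if $\alpha(c)=a^\T\xi$ for some $\xi\in\{0,1\}^\ell$, and all these numbers lie in $\{0,\dots,M-1\}$.

Take $H<U$ from Lemma~\ref{lem MA}, and set
$$\bar z=(B-1,\dots,B-1,U-1,U-1),\qquad t(z)=\alpha(z_1,\dots,z_{d+1})+Mz_{d+2}.$$
We call $z\in Z$ \emph{active} if
$$t(z)\big(H-t(z)\big)=Uz_{d+3}.$$
This equation forces $0\le t(z)\le H$. Conversely, if $0\le t\le H$, then $\lfloor t/M\rfloor$ and $t(H-t)/U$ are smaller than $U$. Thus, by Lemma~\ref{lem MA}, the outputs of $\C$ are exactly the vectors $(z_1,\dots,z_{d+1})$ with $z$ active.

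In $\R^d\times\R\times\R$, define
\begin{gather*}
g^i(z)=\big((z_{d+1}+1)e^i,\ z_i,\ 0\big)\quad(i\in[d]),\qquad g^{d+1}(z)=(0,\,1,\,0),\\
g^{d+2}(z)=(0,\ t(z),\ U),\qquad g^{d+3}(z)=(0,\ z_{d+3},\ H-t(z)),\qquad g^{d+4}=-g^{d+2}-g^{d+3}.
\end{gather*}
The cone of the last three vectors is the linear span of $g^{d+2}(z)$ and $g^{d+3}(z)$. If $z$ is not active, this span is the plane $\{0\}\times\R^2$. Then $(y,1,0)$ lies in the cone of all $d+4$ vectors if and only if $y\ge0$. If $z$ is active, the span is the line through $g^{d+2}(z)$, on which the last coordinate vanishes only at the origin. Then $(y,1,0)$ lies in the cone if and only if it is a nonnegative combination of $g^1(z),\dots,g^{d+1}(z)$, that is, if and only if
$$y\ge0\quad\text{and}\quad z_1y_1+\dots+z_dy_d\le z_{d+1}+1.$$
So $y\in Q$ if and only if $(y,1,0)$ lies in the cone for every $z\in Z$. This proves (i), and (iii) is clear.

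For (ii), note that $Q\subseteq[0,B]^d$, because $Q$ is bounded and all outputs have entries smaller than $B$. Let the integer $\Gamma\ge B$ bound the absolute values of the entries of all $g^i(z)$ with $z\in Z$. By Carath\'eodory's theorem and Cramer's rule, for $y\in Q$ and $z\in Z$ the vector $(y,1,0)$ is a combination of at most $d+2$ of the $g^i(z)$ with coefficients in $[0,(d+2)!\,\Gamma^{d+2}]$. We can therefore take $N=(d+3)!\,\Gamma^{d+2}$.
\end{proof}

It remains to make the multipliers choose $z$. One multiplier will act as a pointer into a list of the elements of $Z$. The other $k-1$ will have to be spent on removing certain auxiliary points.

\begin{proof}[Proof of Theorem~\ref{th universal}]
Apply Lemma~\ref{lem cones}, and let $Q=Q(\C)$. Let $T=|Z|\ge2$, and let $s:Z\to\{0,\dots,T-1\}$ be the linear bijection that reads $z$ as a number in mixed radix.

Let $r=\lceil\log_2k\rceil$. Choose binary words $\omega^1,\dots,\omega^k$ of length at most $r$ such that every binary word of length $r$ has exactly one of them as a prefix. These are the leaves of a full binary tree with $k$ leaves and depth $r$; for $k=1$ we take the empty word. Define
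$$\phi_j(\epsilon)=\sum_{i:\ \omega^j_i=0}\epsilon_i+\sum_{i:\ \omega^j_i=1}(1-\epsilon_i),\qquad j\in[k].$$
Every $\epsilon\in\N^r$ satisfies $\phi_j(\epsilon)\le0$ for some $j$, namely the one for which $\omega^j$ is a prefix of the word $(\min\{\epsilon_i,1\})_{i\in[r]}$. The vector $\epsilon^j\in\{0,1\}^r$ obtained by padding $\omega^j$ with zeros satisfies $\phi_j(\epsilon^j)=0$ and $\phi_{j'}(\epsilon^j)\ge1$ for $j'\ne j$.

We now define a finite set of \emph{items}. Each item has a \emph{position} in $\Z^{d+2}\times\Z\times\Z$ and a \emph{label} in $\Z^{k+1}$. The coordinates of labels and multipliers are indexed by $0,1,\dots,k$.
\begin{itemize}
\item[(0)] There is one item with position $0$ and label $0$.
\item[(1)] For $i\in[d+4]$ and $z\in Z$, there is an item with position $(g^i(z),\,s(z),\,1)$ and label
$$(s(z),\ s(z)-T,\ -T,\dots,-T).$$
\item[(2)] For $z\in Z$, there is an item with position $(0,\,-s(z),\,-1)$ and label
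$$(-s(z)-1,\ T-s(z)-1,\ -T,\dots,-T).$$
\item[(3)] For $i\in[d+1]$ and $\epsilon\in\N^r$ with $\one^\T\epsilon\le r$, there is an item with position $e^i$ and label
$$(1-2\phi_1(\epsilon),\ 1-2\phi_1(\epsilon),\ 1-2\phi_2(\epsilon),\dots,1-2\phi_k(\epsilon)).$$
\end{itemize}
A multiplier $\lambda$ \emph{removes} an item with label $a$ if $\lambda^\T a>0$. For $\Lambda\in(\Sigma_{k+1})^k$, let $V_\Lambda$ be the set of positions of the items that no multiplier in $\Lambda$ removes. Note that $0\in V_\Lambda$. For $y\in\R^d$, put $\hat y=\frac1{2N}(y,1,0,0,0)$.

\begin{claim}
\label{cl sound}
If $\hat y\in\conv(V_\Lambda)$ for every $\Lambda$, then $y\in Q$.
\end{claim}

\begin{cpf}
Fix $z\in Z$, and let $\theta=s(z)+\frac12$. Take $\lambda^1=(1-\theta/T,\ \theta/T,\ 0,\dots,0)$, and $\lambda^j=e^j$ for $j\ge2$. All items of type (3) are removed. An item with parameter $z'$ is removed by $\lambda^1$ if it has type (1) and $s(z')>s(z)$, or if it has type (2) and $s(z')<s(z)$. Hence the linear form $\pi\mapsto\pi_{d+3}-s(z)\pi_{d+4}$ is nonpositive on $V_\Lambda$. Among the remaining items, it vanishes only for the item of type (0) and those with $z'=z$. The form also vanishes at $\hat y$, so $\hat y$ is a convex combination of the positions of these items. The first $d+2$ coordinates give $(y,1,0)\in\cone(g^1(z),\dots,g^{d+4}(z))$. Since $z$ was arbitrary, $y\in Q$ by Lemma~\ref{lem cones}(i).
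\end{cpf}

\begin{claim}
\label{cl complete}
If $y\in Q$, then $\hat y\in\conv(V_\Lambda)$ for every $\Lambda$.
\end{claim}

\begin{cpf}
The $d+1$ items of type (3) with $\epsilon=\epsilon^j$ share one label. If they are not removed, then $V_\Lambda$ contains $0,e^1,\dots,e^{d+1}$, and we are done because $y\ge0$ and $\one^\T y+1\le N$. So assume that they are removed for every $j\in[k]$.

Let $I_1=\{0,1\}$, and let $I_j=\{j\}$ for $j\ge2$. The label of $\epsilon^j$ equals $1$ on $I_j$ and is at most $-1$ elsewhere. A multiplier that removes it has more than half of its weight on $I_j$. The sets $I_1,\dots,I_k$ are disjoint and there are only $k$ multipliers. After renumbering, $\lambda^j$ therefore has more than half of its weight on $I_j$, for every $j\in[k]$.

For $j\ge2$, the labels of types (1) and (2) equal $-T$ in coordinate $j$ and are at most $T$ elsewhere, so $\lambda^j$ removes none of these items. Let $\mu=\lambda^1_0+\lambda^1_1>0$ and $\theta=T\lambda^1_1/\mu\in[0,T]$. Choose $z\in Z$ with $s(z)\le\theta\le s(z)+1$. For the items with parameter $z$, the product of $\lambda^1$ with the label is at most $\mu(s(z)-\theta)\le0$ in type (1), and at most $\mu(\theta-s(z)-1)\le0$ in type (2). Hence none of them is removed. Taking midpoints, we find $\frac12(g^i(z),0,0)\in\conv(V_\Lambda)$ for all $i\in[d+4]$. The claim follows from Lemma~\ref{lem cones}(ii).
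\end{cpf}

To apply Lemma~\ref{lem simulation}, we encode the items as in~\cite{Balas}. Let $S$ be the set of vectors $v=(u,z^1,\dots,z^{d+5},u',\epsilon)$, with $u\in\N^{d+5}$, $z^i\in\N^{d+3}$, $u'\in\N^{d+1}$ and $\epsilon\in\N^r$, that satisfy
$$z^i\le u_i\bar z\quad(i\in[d+5]),\qquad\one^\T\epsilon\le r\,\one^\T u',\qquad\one^\T u+\one^\T u'\le1.$$
The points of $S$ correspond to the items. The point $v=0$ gives type (0). A point with $u_i=1$ gives the item of type (1) with parameters $i,z^i$ if $i\le d+4$, and the item of type (2) with parameter $z^i$ if $i=d+5$. A point with $u'_i=1$ gives the item of type (3) with parameters $i,\epsilon$.

In each of these families, position and label are affine in $z^i$ or in $\epsilon$, and the families of type (3) have the same linear part. Multiplying each constant term by the corresponding variable $u_i$ or $u'_i$, we obtain integer matrices $\Pi$ and $G$ such that $v\in S$ has position $\Pi v$ and label $Gv$. Thus $V_\Lambda=\Pi S_\Lambda$. The span of the positions of types (2) and (3) contains all unit vectors other than $e^{d+2}$, so $\Pi$ has rank $D=d+4$ by Lemma~\ref{lem cones}(iii). The numbers of variables and inequalities are
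$$p=(d+5)(d+4)+(d+1)+r,\qquad q=(d+5)(d+3)+2,$$
so $p+q+D+5=2d^2+19d+47+r=n$. Let $P$ and $\iota$ be given by Lemma~\ref{lem simulation}, with $m=k+1$. By Claims~\ref{cl sound} and~\ref{cl complete}, we have $y\in Q$ if and only if $\iota(\hat y)\in\A_k(P)$. The map $y\mapsto\iota(\hat y)$ is affine, rational and injective, and the proof is complete.
\end{proof}

\section{Complexity of the $k$-aggregation closure}
\label{sec complexity}

For the upper bounds we need an effective substitute for the finite basis property used in~\cite{DGLZ}. The difficulty is that, when $A$ has zero entries, an aggregated row can have arbitrarily small positive coefficients. We show that these can be raised, relative to the right-hand side, without admitting new integer points.

\begin{lemma}
\label{lem small}
For every $n$ there is a constant $\kappa$ with the following property. Let $P\subseteq\R^n$ be a packing polyhedron whose data are at most an integer $\Delta\ge2$. For every $\lambda\in\R^m_+$ there is $\mu\in\N^m$ with $\one^\T\mu\le\Delta^\kappa$ and $K(\mu)\subseteq K(\lambda)$.
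\end{lemma}

\begin{proof}
For $J\subseteq[n]$ and an integer $R\ge1$, call $\lambda$ \emph{$(J,R)$-bounded} if $Re^i\notin K(\lambda)$ for all $i\in J$. Every $\lambda$ is $(\emptyset,1)$-bounded.

\begin{claim}
Let $\lambda$ be $(J,R)$-bounded, and let $L=(n+3)!\,(nR\Delta)^{n+1}$. There is $\mu\in\R^m_+$ with $K(\mu)\subseteq K(\lambda)$ such that either $\mu$ is integral and $\one^\T\mu\le L$, or $\mu$ is $(J\cup\{i\},L\Delta)$-bounded for some $i\notin J$.
\end{claim}

\begin{cpf}
Let $X$ be the set of points of $\{0,\dots,R\}^n$ that vanish outside $J$. For $x\in\N^n$, let $x^J$ be obtained from $x$ by setting the coordinates outside $J$ to zero. The vector $\lambda$ lies in the pointed cone of all $\mu\in\R^m_+$ with
$$\mu^\T(Ax-b)\le0\quad(x\in X\cap K(\lambda)),\qquad\mu^\T(Ax-b)\ge0\quad(x\in X\setminus K(\lambda)).$$
The vectors $Ax-b$ with $x\in X$ span a space of dimension at most $n+1$, and their entries are at most $nR\Delta$ in absolute value. Hence an extreme ray has at most $n+2$ nonzero coordinates. By Cramer's rule, it has an integral generator with coordinate sum at most $(n+2)!\,(nR\Delta)^{n+1}$.

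The set $K(\lambda)$ depends only on $(\lambda^\T A,\lambda^\T b)\in\R^{n+1}$. By Carath\'eodory's theorem we may thus assume that $\lambda=\sum_j\alpha_jr^j$, with at most $n+1$ such generators $r^j$ and all $\alpha_j>0$. Then $\sum_j\one^\T r^j<L$.

Let $\mu$ be any combination of these $r^j$ in which all coefficients are positive. Then $K(\mu)\cap X=K(\lambda)\cap X$. In particular, $\mu$ is $(J,R)$-bounded. Since $K(\mu)$ is down-closed, it follows that
\begin{equation}
\label{eq restrict}
x\in K(\mu)\ \Longrightarrow\ x^J\in X\cap K(\lambda).
\end{equation}

Call $r^j$ \emph{inner} if $(r^j)^\T A$ vanishes outside $J$. If all $r^j$ are inner, take $\mu=\sum_jr^j$. Then $\lambda^\T Ax=\lambda^\T Ax^J$ for all $x$, so \eqref{eq restrict} gives $K(\mu)\subseteq K(\lambda)$. This is the first alternative.

Otherwise, let $\alpha^*$ be the largest $\alpha_j$ for which $r^j$ is not inner, and take $\mu=\sum_j\min\{\alpha_j,\alpha^*\}r^j$. The difference $\lambda-\mu$ is a nonnegative combination of inner generators. For $x\in K(\mu)$, we obtain from \eqref{eq restrict} that
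$$(\lambda-\mu)^\T(Ax-b)=(\lambda-\mu)^\T(Ax^J-b)\le0,$$
and so $x\in K(\lambda)$. Moreover, $(\mu^\T A)_i\ge\alpha^*$ for some $i\notin J$, while $\mu^\T b<\alpha^*L\Delta$. Since $L\Delta\ge R$, the vector $\mu$ is $(J\cup\{i\},L\Delta)$-bounded.
\end{cpf}

Apply the claim repeatedly, starting from $J=\emptyset$ and $R=1$. The second alternative occurs at most $n$ times, so the final value of $L$ is at most $\Delta^\kappa$ for some $\kappa$ depending only on $n$.
\end{proof}

This gives the converse of Theorem~\ref{th universal} announced in Section~\ref{sec intro}.

\begin{corollary}
\label{cor converse}
Fix $n$ and $k$. Given a packing polyhedron $P\subseteq\R^n$ such that $\A_k(P)$ is full-dimensional, one can compute in polynomial time a circuit $\C$ with $Q(\C)=\A_k(P)$.
\end{corollary}

\begin{proof}
Each set $\conv(K(\Lambda))$ is full-dimensional and down-closed in $\R^n_+$. So its facets, other than those given by $x\ge0$, are defined by integral inequalities with nonnegative coefficients and positive right-hand side. Consider the algorithm that receives $k$ integral multipliers bounded as in Lemma~\ref{lem small} and an index $i$. It returns the $i$th such inequality, or $0^\T x\le1$ if there is none. By Lemma~\ref{lem hull} it runs in polynomial time, so it can be converted into the required circuit.
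\end{proof}

\begin{proof}[Proof of Theorem~\ref{th complexity}]
(i) If $x\notin\A_k(P)$, then by Lemma~\ref{lem small} there is a tuple $\Lambda$ of polynomial size with $x\notin\conv(K(\Lambda))$. By Lemma~\ref{lem hull}, this can be checked in polynomial time. Hence the problem is in coNP.

Given a Boolean formula, let $\C$ be a circuit that outputs $(2,0)$ on satisfying assignments and $(1,0)$ on all others. Then $Q(\C)=[0,1]$ if the formula is unsatisfiable, and $Q(\C)=[0,\frac12]$ otherwise. Theorem~\ref{th universal} with $d=1$ yields a packing polytope $P$ with $k+1$ rows, in dimension $68+\lceil\log_2k\rceil\le n$, such that $\iota(1)\in\A_k(P)$ if and only if the formula is unsatisfiable. To reach dimension exactly $n$, append copies of the column $b+\one$ to $A$. The new variables vanish on $K(\lambda)$ for all $\lambda\ne0$. This proves coNP-hardness.

By Lemmas~\ref{lem hull} and~\ref{lem small}, $\A_k(P)$ is defined by inequalities that each have polynomial size. For such polyhedra, separation reduces to linear optimization in oracle-polynomial time~\cite[Theorem~6.4.9]{GLS}. Hence optimization is NP-hard.

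(ii) By Lemma~\ref{lem hull}, it suffices to show that $\A_k(P)=P_I$. This is clear if $P$ has at most $k$ rows. Let $k\ge2^n-1$, and let $c^\T x\le\delta$ be an integral inequality valid for $P_I$. Apply Lemma~\ref{lem doignon} to the system $Ax\le b$, $x\ge0$, $c^\T x\ge\delta+1$. The resulting subsystem contains the last inequality, since $0\in P$. Thus $c^\T x\le\delta$ follows on $\N^n$ from at most $2^n-1$ rows, and it is valid for $\A_k(P)$.
\end{proof}

\section{Dimensions two and three}
\label{sec low}

Both proofs in this section use the following remark. The closure $\A_1(P)$ is an intersection of finitely many rational polyhedra $\conv(K(\lambda))$, by Lemma~\ref{lem small}. So if it is full-dimensional, each of its facet-defining inequalities defines a facet of one of them.

\begin{proof}[Proof of Theorem~\ref{th plane}]
Let $R=P'\cap\bigcap_i\conv(K_i)$. We have $P_I\subseteq\A_1(P)\subseteq R$. If $e^1\notin P$, then some $K_i$ lies on the line $x_1=0$. Together with the CG cut for $x_2$, if $x_2$ is bounded on $P$, this gives $R=P_I$. The case $e^2\notin P$ is symmetric. We may therefore assume that $\A_1(P)$ is full-dimensional.

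Let $F$ be a facet of $\A_1(P)$. It is contained in a facet $G$ of $T_I$, where $T=\{x\in\R^2_+\mid\lambda^\T Ax\le\lambda^\T b\}\supseteq P$ for some $\lambda$. Choose affine unimodular coordinates $(s,t)$ in which the inequality defining $F$ and $G$ reads $t\le0$. We show that this inequality is valid for $R$. If $P$ does not meet the line $t=1$, then $t<1$ on $P$, and $t\le0$ is valid for $P'$. Assume from now on that $P$ meets this line.

The set $I=T\cap\{t=1\}$ is nonempty and contains no integer point. So it is a segment, possibly a point, lying strictly between two consecutive integer points. Its left endpoint is determined by an inequality of $T$ with negative $s$-coefficient, and its right endpoint by one with positive $s$-coefficient. Since $T$ has only one row, one of these two is a nonnegativity constraint. Replacing $s$ by $-s$ if necessary, we may assume that it is the left one.

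In particular, $G$ has a left endpoint, which is integral. After adding to $s$ an integer multiple of $t$ and an integer, this endpoint is $(0,0)$ and $I$ lies strictly between $(0,1)$ and $(1,1)$. Then $(1,0)\in G$. We record two facts.
\begin{enumerate}
\item[(a)] \emph{Every point with $s\le0$ and $t\ge1$ violates $x\ge0$.} Indeed, the nonnegativity constraint above has the form $\alpha s+\beta t\le\gamma$ with $\alpha<0$. It holds at $(0,0)$ and fails at $(0,1)$, so $\beta>0$.
\item[(b)] \emph{Every point of $T$ with $t\ge1$ has $s<1$.} Otherwise the segment joining it to $(1,0)$ would contain a point of $I$ with $s\ge1$.
\end{enumerate}

Let $(s^*,1)$ be the right endpoint of $P\cap\{t=1\}$, so that $s^*<1$. Some inequality $\alpha's+\beta't\le\gamma'$ in the description of $P$ has $\alpha'>0$ and is tight at this point.

Suppose that $\beta'<0$. Then every point of $P$ with $t\le1$ has $s\le s^*$. By (b), we get $s<1$ on all of $P$. So $s\le0$ is valid for $P'$, and hence for $\A_1(P)$. But then $F\subseteq G\cap\{s\le0\}$ is at most a point, a contradiction.

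Therefore $\beta'\ge0$, and the inequality $\alpha's+\beta't\le\gamma'$ is violated whenever $s\ge1$ and $t\ge1$. By (a), this single inequality of $P$, together with $x\ge0$, excludes all integer points with $t\ge1$. So $t\le0$ is valid for some $K_i$, and hence for $R$. We conclude that $\A_1(P)=R$. The bound on the size follows from~\cite{BE} and Lemma~\ref{lem hull}.
\end{proof}

In dimension three, the facets come from mixed-integer rounding inequalities~\cite{NW} whose traces on the plane $x_1=1-1/N$ are tangent to a parabola.

\begin{proof}[Proof of Theorem~\ref{th three}]
For $\theta\in[0,N]$, let $S_\theta=K(1-\theta/N,\,\theta/N)$. After rearranging, the aggregated inequality that defines $S_\theta$ reads
\begin{equation}
\label{eq theta}
x_2\ge N\psi_\theta(x)+\theta,\qquad\text{where }\ \psi_\theta(x)=x_2+x_3-N-\theta(1-x_1).
\end{equation}
For $i\in\{8\ell,16\ell,\dots,8\ell^2\}$, define the point $w^i\in\R^3$ by
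$$x_1=1-\frac1N,\qquad x_2=\frac{i^2-1}N,\qquad x_2+x_3=N-1+\frac{2i}N.$$

None of these $\ell$ points lies in $\A_1(P)$. Indeed, $\psi_i$ is integer-valued on $S_i$. The inequality $x_2\ge i(\psi_i(x)+1)$ is therefore valid for $S_i$: it follows from $x_2\ge0$ if $\psi_i(x)\le-1$, and from \eqref{eq theta} if $\psi_i(x)\ge0$. The point $w^i$ violates it, because $\psi_i(w^i)+1=i/N$.

\begin{claim}
Let $j\in\{0,\dots,N-1\}$ and $\theta\in[j,j+1]$. If $|i-j|\ge4\ell$, then $w^i\in\conv(S_\theta)$.
\end{claim}

\begin{cpf}
By \eqref{eq theta}, $S_\theta$ contains the points $(1,0,N-1)$ and $(1,N-1,0)$, where $\psi_\theta=-1$, and the points $(1,j+1,N-j-1)$ and $(1,N,0)$, where $\psi_\theta=0$. Their convex hull contains
$$v=(1,\ \eta,\ N-1+\mu-\eta)\qquad\text{whenever }\ 0\le\mu\le1\ \text{ and }\ (j+1)\mu\le\eta\le N-1.$$
Let $h=\min\{j,2i\}$. The point $v'=(0,0,N-1+h)$ lies in $S_\theta$, since $\psi_\theta(v')=h-1-\theta\le-1$. With
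$$\mu=\frac{2i-h}{N-1},\qquad\eta=\frac{i^2-1}{N-1},$$
we have $w^i=\frac{N-1}Nv+\frac1Nv'$. As $2i\le N-1$, the conditions $0\le\mu\le1$ and $\eta\le N-1$ hold. It remains to check that $(j+1)(2i-h)\le i^2-1$. This is clear if $h=2i$. If $h=j$, then
$$i^2-1-(j+1)(2i-j)=(i-j)^2-(i-j)-i-1\ge4\ell(4\ell-1)-8\ell^2-1>0,$$
as required.
\end{cpf}

Distinct values of $i$ differ by at least $8\ell$. By the claim, each set $\conv(S_\theta)$ misses at most one of the points $w^i$, so at least $\ell$ of these sets are needed to describe $\A_1(P)$. Finally, $\A_1(P)$ contains $0,e^1,e^2,e^3$ and is thus full-dimensional. Each of its facet-defining inequalities is valid for some $S_\theta$, and so is violated by at most one $w^i$. Hence there are at least $\ell$ facets.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89:3--44, 1998.

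\bibitem{BCDJ} A.~Basu, M.~Conforti, M.~Di Summa, and H.~Jiang. Split cuts in the plane. arXiv:2003.05022, 2020.

\bibitem{BJ} A.~Basu and H.~Jiang. Two-halfspace closure. arXiv:2006.11587, 2020.

\bibitem{Bell} D.~E. Bell. A theorem concerning the integer lattice. \emph{Studies in Applied Mathematics}, 56:187--188, 1977.

\bibitem{BF} D.~E. Bell and M.~L. Fisher. Improved integer programming bounds using intersections of corner polyhedra. \emph{Mathematical Programming}, 8:345--368, 1975.

\bibitem{BE} A.~Bockmayr and F.~Eisenbrand. Cutting planes and the elementary closure in fixed dimension. \emph{Mathematics of Operations Research}, 26:304--312, 2001.

\bibitem{BDDMP} M.~Bodur, A.~Del Pia, S.~S. Dey, M.~Molinaro, and S.~Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. \emph{Mathematical Programming}, 171:331--359, 2018.

\bibitem{Bradley} G.~H. Bradley. Transformation of integer programs to knapsack problems. \emph{Discrete Mathematics}, 1:29--45, 1971.

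\bibitem{CL} A.~Caprara and A.~N. Letchford. On the separation of split cuts and related inequalities. \emph{Mathematical Programming}, 94:279--294, 2003.

\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica}, 12:27--37, 1992.

\bibitem{DGLZ} A.~Del Pia, D.~Gijswijt, J.~Linderoth, and H.~Zhu. Integer packing sets form a well-quasi-ordering. arXiv:1911.12841, 2019.

\bibitem{Doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{Journal of Geometry}, 3:71--85, 1973.

\bibitem{Eisenbrand} F.~Eisenbrand. On the membership problem for the elementary closure of a polyhedron. \emph{Combinatorica}, 19:297--300, 1999.

\bibitem{EFRW} F.~Eisenbrand, S.~Fiorini, L.~Rohwedder, and J.~Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

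\bibitem{Hartmann} M.~Hartmann. Cutting planes and the complexity of the integer hull. Technical Report 819, Operations Research and Industrial Engineering, Cornell University, 1988.

\bibitem{MA} K.~L. Manders and L.~Adleman. NP-complete decision problems for binary quadratics. \emph{Journal of Computer and System Sciences}, 16:168--184, 1978.

\bibitem{NW} G.~L. Nemhauser and L.~A. Wolsey. A recursive procedure to generate all cuts for 0--1 mixed integer programs. \emph{Mathematical Programming}, 46:379--390, 1990.

\bibitem{NP} D.~Nguyen and I.~Pak. Short Presburger arithmetic is hard. In \emph{Proceedings of the 58th IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{PPP} K.~Pashkovich, L.~Poirrier, and H.~Pulyassary. The aggregation closure is polyhedral for packing and covering integer programs. arXiv:1910.03404, 2019.

\bibitem{Scarf} H.~E. Scarf. An observation on the structure of production sets with indivisibilities. \emph{Proceedings of the National Academy of Sciences}, 74:3637--3641, 1977.

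\bibitem{Zhu} H.~Zhu. Characterization of the cutting-plane closure. arXiv:1911.12943, 2019.

\end{thebibliography}

\end{document}
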